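# How Much of a Probabilistic Boolean Threshold Network Can Be Identified From Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks how many functions two probabilistic Boolean threshold networks must share at a node if samples cannot tell them apart. We consider the class of Melkman *et al.* in which the functions at a node have unit coefficients, exactly $K$ inputs, a common threshold $\theta$, and no complementary literals, and in which frequencies of outcomes are not used. Let $s=\min\{\theta,K+1-\theta\}\ge2$. Exact identification is known to be possible with up to $K+1-s$ functions. Beyond that point, we show that identifiability under the full information model is governed by Ramsey numbers. For fixed $s$ and $K\to\infty$, the guaranteed fraction of shared functions tends to $1$ if the true node has $o(K^2)$ functions. If it may have any number from $\binom{K+2}{2}$ to $o(K^3)$, the guaranteed fraction tends to exactly $1/(R(s+1,s+1)-1)$, which is $1/5$ for $s=2$. The fraction stays bounded away from zero for every polynomial number of functions. Indistinguishable nodes with no function in common first appear at $K^{\log^*K-\log^*s+O(1)}$ functions for $s\ge3$, and at $K^{\Theta(\log^*K)}$ functions for $s=2$. Under the partial information model, for nodes of equal size, they appear already at $\Theta(K^2/s)$ functions.**

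***Index Terms*— Network inference, probabilistic Boolean networks (PBNs), Ramsey numbers, shadows, threshold functions.**

## I. INTRODUCTION

Recovering regulatory rules from observed state transitions is a basic task in the study of genetic and neural networks. In a *Boolean network* [1], each node has one rule, and $O(\log n)$ random transitions determine a network of $n$ nodes and bounded indegree [2]. In a *probabilistic Boolean network* (PBN) [3], each node has several rules, one of which is drawn at each step. Different sets of rules may then produce the same observations, however many are collected.

Cheng *et al.* [4] studied this obstacle, mainly for pairs of AND/OR functions, under two models. In the *partial information model* (PIM), a candidate is rejected only when it fails to explain an observed outcome. In the *full information model* (FIM), it is also rejected when it predicts an outcome that never occurs. Akutsu and Melkman [6] later considered a third model, which uses frequencies of outcomes and is not treated here.

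Melkman *et al.* [5] extended the first two models to *probabilistic Boolean threshold networks* (PBTNs). Suppose that all functions at a node have $K$ inputs, unit coefficients, and threshold $\theta$, and that no variable occurs with both signs. They proved identifiability for up to $\max\{\theta,K+1-\theta\}$ functions [5, Th. 21], and this number cannot be increased (Example 4). They passed it in one case by a further hypothesis: triplets with $K=3$ and $\theta=2$ are identifiable provided that different candidates have no function in common [5, Th. 19]. Thus, samples that no longer determine all of the functions may still determine some of them.

In this paper, we find how far this phenomenon extends. We measure the agreement of two sets of functions by their *overlap* $|F\cap G|/|F\cup G|$. Table I summarizes the results for the FIM. Under the PIM, a candidate of the correct size can miss every true function as soon as there are $\Theta(K^2/s)$ functions. The two models therefore have the same limit for exact identification, apart from the trivial obstruction $F\subseteq G$, but very different limits for partial identification.

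**TABLE I.** Smallest overlap of FIM-indistinguishable nodes, for fixed $s=\min\{\theta,K+1-\theta\}\ge2$ and large $K$

| Bound on the number of true functions | Smallest overlap | Source |
|---|---|---|
| $K+1-s$ | $1$ | [5] |
| $o(K^2)$ | $1-o(1)$ | Theorem 14 |
| from $\binom{K+2}2$ to $o(K^3)$ | $1/(R(s+1,s+1)-1)+o(1)$ | Theorems 10, 14 |
| $K^r$, $r$ fixed, $s\ge3$ | inverse of a tower of height $r+O(1)$ | Theorem 10, Corollary 13 |
| $K^{\log^*K+O(1)}$, $s\ge3$ | first becomes $0$ | Theorem 15 |

In combinatorial terms, we study two families of $K$-sets that cover the same $t$-sets, where $t=K+1-s$. If they are disjoint and cover each $t$-set *equally often*, they form a trade, and each has at least $2^t$ members [7]. We are not aware of earlier bounds on size or overlap when multiplicities are ignored. The tools we borrow are Turán's theorem [8] and its local version [9], [10], the Erdős–Rado bound [11], and colorings of shift graphs [12]–[15]. The main new steps are the reduction of arbitrary families to partial colorings (Lemma 17) and a proof that partial colorings obey the same Ramsey bound as total ones (Lemma 6).

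## II. THRESHOLD NETWORKS AND THE TWO MODELS

As in [5], we look at a single node and call its set of functions a PBTN. The number of variables is unrestricted. Throughout, $2\le\theta\le K-1$ and

$$s=\min\{\theta,K+1-\theta\},\qquad t=K+1-s=\max\{\theta,K+1-\theta\}.$$

Logarithms are to base 2, and $\log^*x$ is the number of times $\log$ must be applied to $x$ to reach a value at most 1. We write $\mathrm{tw}_1(x)=x$ and $\mathrm{tw}_{i+1}(x)=2^{\mathrm{tw}_i(x)}$.

*Definition 1:* A *$(K,\theta)$-PBTN* is a nonempty finite set $F$ of functions of the form $\ell_1+\dots+\ell_K\ge\theta$, each with $K$ distinct literals, such that the set $LIT(F)$ of all literals used contains no complementary pair. We identify a function with its set of literals. For an assignment $\mathbf a$, let $F(\mathbf a)=\{f(\mathbf a):f\in F\}$.

The condition on $LIT(F)$ is called admissibility in [5].

*Definition 2:* $G$ *explains* $F$ if $F(\mathbf a)\subseteq G(\mathbf a)$ for all $\mathbf a$. They are *equivalent* if $F(\mathbf a)=G(\mathbf a)$ for all $\mathbf a$. Their *overlap* is $J(F,G)=|F\cap G|/|F\cup G|$.

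By [5, Th. 9], a class is PIM-identifiable if and only if no member explains another, and FIM-identifiable if and only if no two members are equivalent.

Let $\partial F$ be the family of $t$-sets contained in members of $F$. The next lemma isolates an argument that recurs in the proofs of [5].

*Lemma 3:* For $(K,\theta)$-PBTNs, $G$ explains $F$ if and only if $\partial F\subseteq\partial G$.

*Proof:* Let $\partial F\subseteq\partial G$ and $f\in F$. The value $f(\mathbf a)$ is forced either by $\theta$ true literals or by $K+1-\theta$ false literals of $f$. These lie in a $t$-subset of $f$, hence in some $g\in G$, and so $g(\mathbf a)=f(\mathbf a)$.

Conversely, let $Y\in\partial F-\partial G$. If $t=\theta$, make $Y$ true and $LIT(G)-Y$ false. This is possible because neither set contains a complementary pair. Then $1\in F(\mathbf a)$ and $G(\mathbf a)=\{0\}$. If $t=K+1-\theta$, exchange true and false. ■

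*Example 4:* Let $U$ consist of $K+1$ variables. Any $t+1$ of its $K$-subsets cover all of its $t$-subsets. Since $t+1\le K$, there are distinct equivalent PBTNs with $t+1$ functions each. The bound of [5, Th. 21] is therefore sharp.

*Definition 5:* Let $m_{\rm PIM}(K,\theta)$ be the least $m$ for which there are disjoint $(K,\theta)$-PBTNs, with exactly $m$ functions each, one of which explains the other. Let $m_{\rm FIM}(K,\theta)$ be the least $m$ for which there are disjoint equivalent $(K,\theta)$-PBTNs with at most $m$ functions each.

For instance, all classes of pairwise disjoint $(K,\theta)$-PBTNs with at most $m$ functions are FIM-identifiable precisely when $m<m_{\rm FIM}(K,\theta)$.

## III. RAMSEY NUMBERS

For $r\ge1$, let $R_r$ be the least $N$ such that every red–blue coloring of the $r$-subsets of an $N$-set has an $(r+s-1)$-set whose $r$-subsets all have the same color. The dependence on $s$ is suppressed. We have $R_1=2s-1$ and $R_r\ge r+s$, and $R_2$ is the classical Ramsey number $R(s+1,s+1)$.

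A PBTN contains only some of the possible functions, so the colorings we meet are partial and may be very sparse. The following lemma shows that this costs nothing. Proofs omitted from Sections III–V are in the Appendix.

*Lemma 6:* Let $0\le j\le r$ and $|X|\ge R_r$. Suppose that some of the $j$-subsets of $X$, at least one, are each given one of the colors red and blue. Then some $(j+s-1)$-subset of $X$ contains a colored set but does not contain sets of both colors.

We also need estimates that are uniform in $r$ and $s$. They follow from known results and methods [11]–[15].

*Lemma 7:*

1) For all $s\ge2$ and $r\ge1$, $(2R_r)^{r+1}\le\mathrm{tw}_r(16s^2)$.
2) If $N\ge s\ge3$ and $r=\log^*N-\log^*s+8$, then $R_r>N$.
3) If $s=2$, $N\ge3$, and $r=2\log^*N+14$, then $R_r>N$.

## IV. SHARED FUNCTIONS UNDER PIM

Our first theorem shows that a small explanation omits few of the true functions, and gives the order of magnitude at which it can omit all of them.

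*Theorem 8:* Let $F,G$ be $(K,\theta)$-PBTNs such that $G$ explains $F$, and let $\lambda=\sqrt{2s|G|}+s$. If $\lambda\le K/3$, then $|F-G|\le(2\lambda/K)|G|$. Moreover, for all $2\le\theta\le K-1$,

$$\frac{K^2}{72s}<m_{\rm PIM}(K,\theta)\le\frac1s\binom{K+2}2 .$$

*Example 9:* Let $K=3$ and $\theta=2$. Let $G$ have the input sets $\{x_1,x_2,x_3\}$, $\{x_1,x_4,x_5\}$, $\{x_2,x_4,x_5\}$, and $\{x_3,x_4,x_5\}$. These cover all pairs of the five variables, so $G$ explains any four of the six remaining triples. Hence the disjoint triplets of [5, Th. 19] cannot be replaced by disjoint quadruplets.

## V. SHARED FUNCTIONS UNDER FIM

### A. Equivalent PBTNs With Small Overlap

*Theorem 10:* For every $r\ge2$, there are equivalent $(K,\theta)$-PBTNs $F,G$ with

$$|F\cup G|=\binom{K+r}r,\qquad J(F,G)\le\frac{\binom r2}{R_r-1}.$$

If $K+r<R_r$, they are disjoint.

*Example 11:* Let $K=3$ and $\theta=2$, so that $K+2<R_2=6$. With indices modulo 5, put

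$$F=\{x_i+x_{i+1}+x_{i+2}\ge2\}_{i=1}^5,\qquad G=\{x_i+x_{i+2}+x_{i+4}\ge2\}_{i=1}^5 .$$

Each family covers all ten pairs of variables. They are equivalent, yet have no function in common.

### B. Lower Bound on the Overlap

The PBTNs of Theorem 10 use only $K+r$ variables. One might expect to do much better with more variables or with sparser families. The next theorem limits all such constructions. It assumes nothing about the size of $G$.

*Theorem 12:* If $F,G$ are equivalent $(K,\theta)$-PBTNs, then for every $r\ge1$,

$$J(F,G)\ge\frac{1-|F|\,(R_r/K)^{r+1}}{\binom{R_r+r}r}.$$

*Corollary 13:* Let $W=\mathrm{tw}_r(16s^2)$. If $F,G$ are equivalent $(K,\theta)$-PBTNs and $|F|\le K^{r+1}/W$, then $J(F,G)\ge1/W$.

*Proof:* By Lemma 7, the numerator in Theorem 12 is at least $1/2$. The denominator is at most $(2R_r)^r\le W/2$. ■

In particular, if $|F|\le K^r$ and $K\ge W$, every candidate that agrees with the full information has overlap at least $1/W$ with $F$. For fixed $s\ge3$, Theorem 10 and Lemma 7 show that the height of this tower is correct up to an additive constant.

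### C. Subcubic Numbers of Functions

In the first two ranges, we obtain the exact constants.

*Theorem 14:* Fix $s\ge2$, and consider a sequence of pairs $F,G$ of equivalent $(K,\theta)$-PBTNs with $\min\{\theta,K+1-\theta\}=s$ and $K\to\infty$.

1) If $|F|=o(K^2)$, then $J(F,G)\to1$.
2) If $|F|=o(K^3)$, then $\displaystyle\liminf J(F,G)\ge\frac1{R(s+1,s+1)-1}$.

By Theorem 10 with $r=2$, the hypothesis of 1) cannot be relaxed to $O(K^2)$, and the constant in 2) cannot be increased. Since $R(3,3)=6$ and $R(4,4)=18$ [16], this constant is $1/5$ for $\theta=2$ and $1/17$ for $\theta=3$.

### D. PBTNs With No Function in Common

*Theorem 15:* If $s\ge3$, then

$$K^{\log^*K-\log^*s-3}\le m_{\rm FIM}(K,\theta)\le K^{\log^*K-\log^*s+9}.$$

If $s=2$ and $K\ge5$, then

$$K^{\log^*K-4}\le m_{\rm FIM}(K,\theta)\le K^{2\log^*K+16}.$$

Thus, for any fixed threshold $\theta\ge2$, the disjointness hypothesis of [5] gives FIM-identifiability for a superpolynomial number of functions, but only barely so.

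## VI. CONCLUSION

For admissible PBTNs with unit coefficients, a common indegree, and a common threshold, we have determined how identification degrades after the exact guarantee of [5] ends. Under the PIM, a candidate of the correct size can be entirely wrong at $\Theta(K^2/s)$ functions. Under the FIM, for fixed $s$, a positive fraction of the functions is recovered at every polynomial size, and this fraction is controlled by Ramsey numbers. These results describe what unlimited samples can reveal. They do not provide efficient algorithms.

For $s=2$, a factor of two remains in the exponent of Theorem 15. Pudlák *et al.* [14] expect that $R_r$ is a tower of height $r-O(1)$ in this case too. By Theorem 10, that would give $m_{\rm FIM}=K^{\log^*K+O(1)}$. The exact value of $m_{\rm PIM}$, and the exact smallest overlap at cubic and higher sizes, also remain open.

## APPENDIX

### Notation and Standard Facts

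We write $[N]=\{1,\dots,N\}$ and use three facts.

**(A)** If a graph has at most $c$ edges and no independent set of size $k+1$, then it has at most $\sqrt{2kc}+k$ vertices. Indeed, with $w$ vertices, Turán's theorem [8] gives $c\ge w(w-k)/(2k)$.

**(B)** If $u\ge2$ elements are split into $N$ classes whose sizes differ by at most one, then the fraction of pairs lying inside a class is at most $(\lceil u/N\rceil-1)/(u-1)\le1/N$.

**(C)** For an edge $e$ of a graph on $N$ vertices, let $\kappa(e)$ be the size of the largest clique containing $e$. Then $\sum_e\kappa(e)/(\kappa(e)-1)\le N^2/2$ [9], [10].

### Proof of Lemma 6

Suppose that every $(j+s-1)$-set containing a colored set contains both colors. We construct a coloring of all $r$-subsets of $X$ with no monochromatic $(r+s-1)$-set, contradicting $|X|\ge R_r$.

Take $X=[N]$ and let $\omega(A)=\sum_{x\in A}2^x$. For $V\subseteq X$, let $D(V)$ be the colored set $D$ for which the pair

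$$\big(\omega(D-V),\ \omega(D\cap V)\big)$$

is lexicographically smallest. It is unique, since the pair determines $D$. Give each $r$-set $V$ the color of $D(V)$.

Let $|Y|=r+s-1$ and $D=D(Y)$. Since $j\le r$, the set $Y-D$ has at least $s-1$ elements. Let $E$ consist of its $s-1$ smallest elements, and put

$$y=\max E,\qquad I=\{x\in Y:x\le y\}.$$

Then $I-D=E$. By assumption, $D\cup E$ contains a set $D'$ of the color opposite to that of $D$.

The sets $D$ and $D'$ agree outside $I$. Indeed, $D'-Y\subseteq D-Y$, and minimality forces equality. If $D'$ omitted an element of $D\cap Y$ larger than $y$, then $\omega(D'\cap Y)<\omega(D\cap Y)$, because $D'-D\subseteq I$ and $\omega(I)<2^{y+1}$. This again contradicts minimality.

Now let $D^*$ be either $D$ or $D'$, and put $V=Y-(I-D^*)$. Since $|I-D^*|=s-1$, we have $|V|=r$. We claim that $D(V)=D^*$. Write $D''=D(V)$. As $D^*-V=D-Y$,

$$\omega(D''-Y)\le\omega(D''-V)\le\omega(D^*-V)=\omega(D-Y)\le\omega(D''-Y).$$

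Equality holds throughout, so $D''-Y=D-Y$ and $D''\cap Y\subseteq V$. Comparing second coordinates, first for $Y$ and then for $V$, gives

$$\omega(D\cap Y)\le\omega(D''\cap Y)\le\omega(D^*\cap Y).$$

The outer two numbers have the same binary digits above position $y$, and hence so does the middle one. Thus $D''$ agrees with $D^*$ outside $I$. Finally, $D''\cap I\subseteq V\cap I=D^*\cap I$ and $|D''|=|D^*|$, so $D''=D^*$.

The two choices of $D^*$ therefore give $r$-subsets of $Y$ of different colors. ■

### Proof of Lemma 7

1\) The case $r=1$ follows from $R_1=2s-1$. Put $a=R_r\ge r+2$. The Erdős–Rado recursion [11] gives $R_{r+1}\le2^{\binom ar}+r$, so $2R_{r+1}\le2^{a^r+2}$. Hence

$$(2R_{r+1})^{r+2}\le2^{(r+2)(a^r+2)}\le2^{(2a)^{r+1}},$$

and the claim follows by induction.

2\) We use standard color reduction on shift graphs [12]–[14], keeping track of $s$. A coloring of the $w$-subsets of $[N]$ is *proper* if the first $w$ and the last $w$ elements of every $(w+1)$-set receive different colors. Given a proper coloring, the following steps produce new ones.

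- *From $\binom{2k}k$ colors to $2k$, increasing $w$ by one.* Regard the colors as $k$-subsets of $[2k]$. Give a $(w+1)$-set the least element that belongs to the color of its first $w$ elements but not to the color of its last $w$ elements.
- *From four colors to three, increasing $w$ by two.* A $(w+2)$-set has three windows of $w$ consecutive elements. Give it the color of the middle window, unless that color is 4. In that case, use the least color not used by the other two windows.
- *Keeping the colors, increasing $w$ by one.* Use the color of the first $w$ elements.

Start with $w=1$ and $N$ colors. The first step reduces $p$ colors to $2\lceil\log p\rceil$, and hence reduces $\max\{4x,20\}$ colors to at most $\max\{4\log x,20\}$. Apply it $i=\log^*N-\log^*s+2$ times. The $i$-fold logarithm of $N$ is less than $\log s$, so at most $\max\{s,20\}$ colors remain. If $s<20$, continue with $20\to6\to4\to3$. Otherwise, apply the last step four times. We obtain a proper coloring with at most $s$ colors for

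$$w=i+5=\log^*N-\log^*s+7 .$$

Let $r=w+1$. Color an $r$-set red if its first window has a smaller color than its last window, and blue otherwise. A monochromatic $(r+s-1)$-set would have $s+1$ consecutive windows with strictly monotone colors, which is impossible.

3\) Bai *et al.* [15, Th. 1.2] proved the following for $s=2$ and $r\ge6$: if the $(\lfloor r/2\rfloor-2)$-subsets of $[N]$ have a proper 3-coloring, then $R_r>N$. Part 2), applied with three colors, supplies such a coloring of the $(\log^*N+5)$-subsets. ■

### Proof of Theorem 8

Put $m=|G|$ and $F'=F-G$. We first derive two consequences of $\partial F\subseteq\partial G$.

*(i) For $f\in F'$, all but at most $\lambda$ elements $x\in f$ satisfy $f-g=\{x\}$ for some $g\in G$.*

Let $W$ be the set of exceptions. Each $(s-1)$-subset of $W$ contains $f-g$ for some $g\in G$, because its complement in $f$ is a $t$-set. Such a set $f-g$ is neither empty nor a singleton. Choose a pair from each of these sets. This gives a graph on $W$ with at most $m$ edges and no independent set of size $s-1$. By (A), $|W|\le\lambda$.

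*(ii) A $(K+1)$-set $U$ contains at most $\lambda$ members of $F'$.*

Let $W=\{x\in U:U-\{x\}\in F'\}$. Each $s$-subset of $W$ contains $U-g$ for some $g\in G$, because its complement in $U$ belongs to $\partial F$. Again $U-g$ is neither empty nor a singleton, and (A) applies as before.

Assume $\lambda\le K/3$ and $p=|F'|>0$, and put $\sigma=\lceil K-\lambda\rceil$. By (i), each $f\in F'$ can *choose* $\sigma$ members $g\in G$ for which the sets $f-g$ are distinct singletons. Count the triples $(f,f',g)$ in which both $f$ and $f'$ choose $g$. By the Cauchy–Schwarz inequality, there are at least $p^2\sigma^2/m$.

Fix $f$. By (ii), at most $\sigma\lambda$ of its triples have $f'\subseteq f\cup g$. In any other triple, the unique element of $f'-g$ lies outside $f$, so $f-g\subseteq f-f'$. Since $|f-f'|\le2$, each $f'$ occurs in at most two such triples. Therefore

$$p^2\sigma^2/m\le p(\sigma\lambda+2p).$$

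Now $2m\le\lambda^2/2\le\sigma^2/8$ and $\sigma\ge2K/3$, so

$$p\le\frac{\sigma\lambda m}{\sigma^2-2m}\le\frac{8\lambda m}{7\sigma}\le\frac{2\lambda m}K .$$

Next, let $F$ and $G$ be disjoint and of size $m$. If $s\le K/6$ and $m\le K^2/(72s)$, then $\lambda\le K/3$, and we obtain the contradiction $m\le2m/3$. For $s>K/6$, note that $m>t$. Otherwise, fixing $f\in F$ and picking an element of $f-g$ for each $g\in G$ would yield a $t$-subset of $f$ outside $\partial G$. Hence $m>K/2>K^2/(72s)$ in this case too.

For the upper bound, split a set $U$ of $K+2$ variables into $s$ nearly equal classes. Let $G$ consist of the sets $U-A$, where $A$ is a pair inside a class. Every $(s+1)$-subset of $U$ contains such a pair, so $\partial G$ contains all $t$-subsets of $U$. By (B), $|G|\le\binom{K+2}2/s$. As $s\ge2$, we may take for $F$ any $|G|$ of the other $K$-subsets of $U$. ■

### Proof of Theorem 10

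Let $N=R_r-1$, and color the $r$-subsets of $[N]$ with no monochromatic $(r+s-1)$-set. Split a set $U$ of $K+r$ variables into $N$ classes, possibly empty, whose sizes differ by at most one. An $r$-set $A\subseteq U$ that meets $r$ classes receives the color of its set of classes. Every other $r$-set receives both colors. Put

$$F=\{U-A:A\text{ is red}\},\qquad G=\{U-A:A\text{ is blue}\}.$$

A $t$-subset of $U$ has the form $U-Y$ with $|Y|=r+s-1$. If two elements of $Y$ lie in one class, then $Y$ contains an $r$-set with both colors. Otherwise, $Y$ contains a red set and a blue set by the choice of the coloring. Hence $\partial F$ and $\partial G$ both consist of all $t$-subsets of $U$, and Lemma 3 gives equivalence.

The overlap is the probability that a random $r$-set has two elements in one class. By (B), this is at most $\binom r2/N$. It is zero if $K+r\le N$. ■

### Proof of Theorem 12

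Let $H=F\cup G$ and $Z=F\cap G$. Members of $Z$ are called *common*, and members of $H-Z$ *exclusive*. For a set $T$ of literals, let $H_T$ and $Z_T$ denote the members of $H$ and $Z$ that contain $T$.

Let $R_r\le N\le K$. Consider pairs $(f,T)$ with $f\in H$, $T\subseteq f$, and $|f-T|=N$. Call such a pair *$r$-good* if $|h-f|\le r$ for every $h\in F$ containing $T$.

*Lemma 16:*

1) If $(f,T)$ is $r$-good, then $|h-f|\le r$ for all $h\in H_T$.
2) If $|H_T|\le M|Z_T|$ for every $T$ occurring in an $r$-good pair, then $J(F,G)\ge\big(1-|F|(N/K)^{r+1}\big)/M$.

*Proof:* Suppose that $h\in H_T$ has $r+1$ elements outside $f$. Together with $T$, they form a set of size $K-N+r+1\le t$, since $N\ge r+s$. This set extends to a $t$-subset of $h$, which lies in a member of $F$ because $\partial H=\partial F$. That member contradicts goodness, proving 1).

For 2), fix $f\in H$ and choose $T$ uniformly at random. A member $h\in F$ with $|f-h|\ge r+1$ contains $T$ only if $f-h\subseteq f-T$, which has probability at most $(N/K)^{r+1}$. The number of good pairs is therefore at least

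$$\big(1-|F|(N/K)^{r+1}\big)\,|H|\binom KN .$$

It is also at most $\sum_TM|Z_T|=M|Z|\binom KN$. ■

*Lemma 17:* If $(f,T)$ is $r$-good and $h\in H_T$, then some common member contains $T\cup(h-f)$.

*Proof:* Let $X=f-T$. Among the sets $h'-f$ with $h'\in H_T$, choose one, say $P$, that contains $h-f$ and is maximal under inclusion. By Lemma 16, $j=|P|\le r$. By maximality, every member of $H$ containing $T\cup P$ has the form $(f-A)\cup P$, where $A$ is a $j$-subset of $X$.

Suppose that none of these members is common. Color $A$ red if $(f-A)\cup P\in F$, and blue if $(f-A)\cup P\in G$. At least one set is colored, and none has both colors.

Let $Y\subseteq X$ have size $j+s-1$ and contain a colored set. Then $(f-Y)\cup P$ is a $t$-subset of a member of $H$. Since $\partial F=\partial G$, it lies in a member of $F$ and in a member of $G$. Both of these contain $T\cup P$, so $Y$ contains a red set and a blue set. This contradicts Lemma 6. ■

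We can now prove the theorem. It is trivial if $R_r>K$, so take $N=R_r\le K$, and let $(f,T)$ be $r$-good. Using Lemma 17, assign to each $h\in H_T$ a member $h'\in Z_T$ containing $h-f$. Given $h'$, the member $h$ is determined by the subset $h-f$ of $h'-f$ and the equally large subset $f-h$ of $f-T$. Since $|h'-f|\le r$, at most

$$\sum_i\binom ri\binom Ni=\binom{N+r}r$$

members are assigned to $h'$. Apply Lemma 16 with $M=\binom{N+r}r$. ■

### Proof of Theorem 14

We keep the preceding notation. Put $q=R_2-1$ and $\varphi(c)=\sqrt{2qc}+q$. Fix $\varepsilon>0$, and let $N$ be sufficiently large in terms of $s$ and $\varepsilon$ only.

Let $(f,T)$ be 2-good and $X=f-T$. Every $h\in H_T$ can be written uniquely as

$$h(A,P)=(f-A)\cup P,\qquad A\subseteq X,\quad P\cap f=\emptyset,\quad|A|=|P|\le2 .$$

For any $(q+1)$-set $W\subseteq X$, the pair $(f,f-W)$ is also 2-good. Applying Lemma 17 to it gives the following.

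**(∗)** If $h(A,P)\in H$ and $A\subseteq W\subseteq X$ with $|W|=q+1$, then there is a common member $h(A',P')$ with $A'\subseteq W$ and $P'\supseteq P$.

We bound the number of exclusive members of $H_T$ according to $|P|$.

1\) *$|P|=0$.* Suppose that $f$ is exclusive. Applying (∗) to disjoint $(q+1)$-subsets of $X$ gives distinct common members, since $A'\ne\emptyset$. Thus $|Z_T|\ge\lfloor N/(q+1)\rfloor\ge1/\varepsilon$. This case contributes at most $\varepsilon|Z_T|$.

2\) *$|P|=1$.* For a literal $z\notin f$, let $X_z$ be the set of $x\in X$ for which $h(\{x\},\{z\})$ is exclusive. Let $c_z$ be the number of members of $Z_T$ containing $z$. Suppose that $X_z\neq\emptyset$.

Apply (∗) to a $(q+1)$-subset of $X_z$. The resulting $A'$ is nonempty, and it is not a singleton by the definition of $X_z$. So it is a pair, and (A) gives $|X_z|\le\varphi(c_z)$.

Next, fix $x\in X_z$ and apply (∗) to $\lfloor(N-1)/q\rfloor$ sets $W$ that pairwise meet only in $x$. Each resulting $A'$ contains an element other than $x$, so $c_z\ge\lfloor(N-1)/q\rfloor$. For large $N$, it follows that $|X_z|\le\varphi(c_z)\le\varepsilon c_z$. Since $\sum_zc_z\le2|Z_T|$, this case contributes at most $2\varepsilon|Z_T|$.

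3\) *$|P|=2$.* Fix $P$. Let $\Gamma$ be the graph on $X$ whose edges are the pairs $A$ with $h(A,P)$ common, and let $c$ be its number of edges. Call a pair $A$ exclusive if $h(A,P)$ is exclusive, and let $e$ be the number of such pairs. By (∗), no independent $(q+1)$-set of $\Gamma$ contains an exclusive pair. We claim that

$$e\le(q-1+\varepsilon)c .$$

a) Suppose that $c\ge qN/\varepsilon$. Apply (C) to the complement of $\Gamma$. Every term is at least 1, and the term of an exclusive pair is at least $q/(q-1)$. Thus

$$\binom N2-c+\frac e{q-1}\le\frac{N^2}2,$$

and so $e\le(q-1)(c+N/2)\le(q-1+\varepsilon)c$.

b) Suppose that $c<qN/\varepsilon$, so that $\varphi(c)=O(\sqrt N)$. Let $\{u,v\}$ be exclusive. The other vertices adjacent in $\Gamma$ to neither $u$ nor $v$ contain no independent $(q-1)$-set. By (A), there are at most $\varphi(c)$ of them. Hence, for large $N$, one of $u,v$ has degree at least $N/4$ in $\Gamma$. At most $8c/N$ vertices have such a degree.

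Moreover, the vertices forming an exclusive pair with a given vertex contain no independent $q$-set, so there are at most $\varphi(c)$ of them. Therefore $e\le8c\varphi(c)/N\le\varepsilon c$ for large $N$.

This proves the claim. Different sets $P$ involve different common members, so case 3) contributes at most $(q-1+\varepsilon)|Z_T|$.

Adding the three cases and the common members gives $|H_T|\le(q+4\varepsilon)|Z_T|$. By Lemma 16,

$$J(F,G)\ge\frac{1-|F|(N/K)^3}{q+4\varepsilon}.$$

Letting $K\to\infty$ and then $\varepsilon\to0$ proves part 2).

For part 1), use 1-good pairs. They are also 2-good, and by Lemma 16 case 3) does not occur. Hence

$$J(F,G)\ge\frac{1-|F|(N/K)^2}{1+3\varepsilon},$$

and we conclude in the same way. ■

### Proof of Theorem 15

For the lower bounds, let $r=\log^*K-\log^*s-3$. We may assume $r\ge1$. Since $16s^2\le\mathrm{tw}_4(s)$,

$$\log^*\mathrm{tw}_r(16s^2)\le r+2+\log^*s<\log^*K .$$

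Thus $\mathrm{tw}_r(16s^2)<K$. By Corollary 13, a PBTN with at most $K^r$ functions shares a function with every equivalent PBTN. For $s=2$, we have $r=\log^*K-4$.

For the upper bounds, note that $K\ge5$ in both cases. Take $r=\log^*K-\log^*s+9$ if $s\ge3$, and $r=2\log^*K+16$ if $s=2$. Lemma 7 with $N=2^K$ gives $R_r>2^K\ge K+r$. Theorem 10 then yields disjoint equivalent PBTNs, each with at most

$$\binom{K+r}r=\prod_{i=1}^r\Big(1+\frac Ki\Big)\le K^r$$

functions. ■
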